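# How Far Can Hölder Bounds for Sensitivity Analysis Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Assaad et al. (2021) bound the confounding bias $|E[Y|t]-E[Y|do(t)]|$ by the product of an $L^p$ treatment sensitivity parameter and an $L^q$ outcome sensitivity parameter. They leave open the optimization over $(p,q)$ and the tightness of the bounds. We determine how much any bound that uses the observed distribution and all of these parameters can gain over the optimized Hölder bound. For a $K$-level confounder of moderate strength, with parameters known to relative precision $K^{-\lambda}$ and $0\le\lambda\le 1/2$, the largest gain is a factor $\Theta(K^{\lambda(1-\lambda)})$. With exact parameters it is $(2^{-1/2}+o(1))K^{1/4}$. An explicit bound using five treatment parameters achieves the optimal order. The results also hold for probability-weighted parameters, which include those of $L^2$ omitted-variable-bias bounds.

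## 1. Introduction

A sensitivity analysis turns statements about the strength of an unobserved confounder $U$ into an interval for the effect of a treatment $T$ on an outcome $Y$. Assaad et al. (2021) give a continuum of ways to do so, one for each pair of conjugate exponents. They single out the best member of the family,

$$H=\min_{1/p+1/q=1}B^p_{UT}(t)\,B^q_{UY}(t),$$

as a subject for further study, and they ask how tight their bounds are.

Tightness for one pair of exponents is a question about equality in Hölder's inequality. Tightness of $H$ is different, because an analyst who evaluates $H$ holds the parameters for every exponent and could combine them in other ways. We find the most that any such combination can gain. Our contributions are as follows:

1. We determine the largest improvement over $H$, up to absolute constants, for every confounder size and every precision of the parameters (Theorem 1).
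2. For exact parameters, we find the leading constant and give a family of examples that attains it (Theorem 2).
3. We give an explicit bound that achieves the optimal order (Proposition 1). We also show that the gain depends on having lower limits for the parameters as well as upper limits (Proposition 2).

## 2. Methods

### 2.1 Basic setup

Observed covariates are held fixed throughout. Fix the law of $(T,Y)$ and a treatment $t$ such that

$$\pi=P(T=t)\in(0,1),\qquad D=\min_c E\big[\,|Y-c|\;\big|\;t\,\big]\in(0,\infty).$$

A *model* is a joint law of $(U,T,Y)$ with this margin, in which $U$ has finitely many levels and $0<P(t|u)<1$ at each level. We assume latent ignorability, so $E[Y|do(t)]=\sum_u E[Y|t,u]P(u)$. For weights $w(u)>0$, put

$$f(u)=\frac{P(u|t)-P(u)}{w(u)},\qquad g(u)=E[Y|t,u]-E[Y|t].$$

The bias is $\Delta=E[Y|t]-E[Y|do(t)]=\sum_u wfg$. The sensitivity parameters are $B^p_{UT}=\|f\|_p$ and $B^q_{UY}=\|g\|_q$, with norms in $L^p(w)$ and $L^q(w)$. Thus $|\Delta|\le H$.

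We treat two conventions together.

- **Counting:** $w=1$. These are the parameters of Assaad et al. for discrete $U$.
- **Weighted:** $w(u)=P(u|t)$. Here $f=1-\pi/P(t|u)$. The case $p=1$ is again their total variation bound. The case $p=2$ is the single-arm form of the bound of Chernozhukov et al. (2021).

The *size* of a model is $\sum w/\min w$. It equals the number of levels in the counting convention and $1/\min_u P(u|t)$ in the weighted convention.

For $\epsilon\in[0,1]$, let $S_\epsilon$ be the supremum of $|\Delta'|$ over all models, of any size, that satisfy

$$\big|\|f'\|_r-\|f\|_r\big|\le\epsilon\|f\|_r,\qquad \big|\|g'\|_r-\|g\|_r\big|\le\epsilon\|g\|_r\qquad(1\le r\le\infty).\tag{1}$$

This is the smallest valid bound for an analyst who knows the observed law and knows every parameter to relative precision $\epsilon$. Clearly $S_\epsilon\le(1+\epsilon)^2H$.

When confounding is very strong, the observed law itself restricts the bias, for example through the range of $Y$. We exclude this separate source of improvement.

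**Definition.** A model is *moderate* if $f,g\ne0$, $\|g\|_\infty\le D$, and

$$\|f\|_1<1-\pi\ \text{ (counting)},\qquad \|f\|_\infty<1-\pi\ \text{ (weighted)}.$$

The counting condition says that $P(U|t)$ and $P(U|T\ne t)$ are at total variation distance less than $1/2$. The weighted condition says that $P(u|T\ne t)<2P(u|t)$ for all $u$. For binary $Y$, we have $D=\min\{E[Y|t],1-E[Y|t]\}$.

### 2.2 The largest possible improvement

Define

$$\mathcal G(K,\epsilon)=\sup\{H/S_\epsilon:\ \text{moderate models of size at most }K\}.$$

**Theorem 1.** *Let $K\ge2$ be an integer and $\epsilon\in[0,1]$. Put*

$$\lambda=\min\Big\{\frac12,\frac{\log(1/\epsilon)}{\log K}\Big\},\qquad \Gamma=K^{\lambda(1-\lambda)}.$$

*In both conventions, and for every observed law as above,*

$$\Gamma/4000\le\mathcal G(K,\epsilon)\le1024\,\Gamma.$$

Proofs are in the Supplementary Material. We have not optimized these two constants.

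The gain saturates at order $K^{1/4}$ once $\epsilon\le K^{-1/2}$. Also, $\Gamma\le1/\epsilon$ always, and $\Gamma\to1/\epsilon$ as $K\to\infty$. This gives a statement free of $K$.

**Corollary 1.** *Over moderate models of all sizes, the largest improvement at precision $\epsilon>0$ is $\Theta(1/\epsilon)$.*

The lower bound on $\mathcal G$ comes from the following inequality, which holds in every model.

**Proposition 1.** *Let $1<p<\infty$, $1/p+1/q=1$, $\delta=(p-1)/2$, $\tau=2^{1/\delta}$ and $a,A>0$. Put*

$$V=\sum_u w\,|f|\,\big(|f|^\delta-a^\delta\big)^2\big(1-(|f|/A)^\delta\big)^2.$$

*Then*

$$|\Delta|\le\tau a\,B^1_{UY}+(16V)^{1/p}B^q_{UY}+4A^{1-p}\big(B^p_{UT}\big)^pB^\infty_{UY}.\tag{2}$$

Expanding the squares writes $V$ as a linear combination of the five numbers $(B^r_{UT})^r$ with $r=1,1+\delta,\dots,1+4\delta$. So (2) uses only the original sensitivity parameters.

### 2.3 Special cases

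**Exact parameters.** Let $F$ and $G$ be the nonincreasing rearrangements of $|f|$ and $|g|$ with respect to $w$, and put $R=\int FG$. In the counting convention, $R$ is the inner product of the two sorted vectors of absolute values.

**Theorem 2.** *Every model has $S_0\le R$. For moderate models, $S_0=R$ in the weighted convention, and also in the counting convention if $g$ has no zero. In both conventions,*

$$\lim_{K\to\infty}\frac{\mathcal G(K,0)}{K^{1/4}}=\frac1{\sqrt2}.$$

For instance, with $d$ hidden binary covariates and counting norms, the worst-case loss of the best Hölder bound is asymptotic to $2^{(d-2)/4}$.

**Upper limits only.** Let $S_\le$ be the supremum of $|\Delta'|$ over models with $\|f'\|_r\le\|f\|_r$ and $\|g'\|_r\le\|g\|_r$ for all $r$.

**Proposition 2.** *For moderate models, $S_\le=H$ in the weighted convention. In the counting convention, $(1-2/k_*)H\le S_\le\le H$.*

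Here $k_*$ is an effective number of levels, defined in Section A.2. When the optimal $p$ lies in $(1,\infty)$, $\log k_*$ is the Shannon entropy of $|f|^p/\|f\|_p^p$.

### 2.4 Treatment effect bounds

Let $T$ be binary, take $t=1$, and use the counting convention. Suppose that $E[Y|T=0,u]$ does not depend on $u$, as in all the models we construct.

The outcome parameters of the control arm then vanish, and they must vanish in any model that matches them to relative precision $\epsilon$. Any model can be brought to this form by making $Y$ independent of $U$ given $T=0$. The treatment parameters of the control arm are $\pi/(1-\pi)$ times those of the treated arm, so they add no constraint.

Hence the narrowest valid interval for the average treatment effect, centered at the naive contrast, has half-width $S_\epsilon$. The optimized Hölder interval has half-width $H$. Theorems 1 and 2 therefore apply to the ratio of these widths.

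### 2.5 Consequences for calibration

Benchmarking against observed covariates normally supplies upper limits for the parameters. Proposition 2 shows that, in the weighted convention, optimizing the exponent then uses all the information in the benchmark's norms. By Corollary 1, improving on $H$ by a large factor $C$ requires two-sided calibration to relative precision $O(1/C)$.

## 3. Related Work

The optimal Hölder exponent was studied by Bomze (2018), who characterized it by a balance of two Shannon entropies. We use that condition and recall its derivation in Section A.2. Our question is how good the resulting bound is.

The closest converse inequality we know is due to Zagier (1995). For nonincreasing $F,G$ with values in $[0,1]$, it states that $\int FG\ge\int F^2\int G^2/\max\{\int F,\int G\}$. In our setting this yields $H\le K^{1/2}R$. The proof of Theorem 2 replaces $K^{1/2}$ by the optimal factor $(2^{-1/2}+o(1))K^{1/4}$.

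Sharp sensitivity bounds are known for several individual measures of confounding. These include odds ratios (Dorn and Guo, 2023), extremes of the outcome regression (Peña, 2021), and second moments of propensity ratios (Zhang and Zhao, 2022). Zhang and Zhao also combine second-moment and worst-case constraints. Chernozhukov et al. (2021) give $L^2$ bounds for general causal functionals and show their sharpness in a Gaussian partially linear setting. We do not know of an earlier result on the information carried jointly by all exponents, or on its dependence on precision.

Two of our tools are classical. One is the Hardy–Littlewood inequality $\int|fg|\le\int FG$ (Hardy, Littlewood and Pólya, 1952). The other is the use of a nonnegative generalized polynomial that vanishes on a given support, as in Proposition 1, which comes from the theory of moment problems (Karlin and Studden, 1966).

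## 4. An Extremal Example

Let $m\ge4$ be even, let $K=m^2+1$, and let $P(u|t)$ be uniform. Up to small positive scale factors, define $f$ and $g$ as follows.

- Put $f=-2m$ at one level, $f=-1$ at $m^2/2-m$ levels, and $f=1$ at the other $m^2/2+m$ levels.
- Put $g=-1$ at the first level and at $m-1$ levels with $f=-1$. Put $g=1$ at $m$ levels with $f=1$, and $g=0$ elsewhere.

Both vectors sum to zero. Lemma 1 below realizes them as a moderate model for any observed law, with propensities as close to $\pi$ as desired. The two conventions give the same ratios.

Here $\Delta=R=4m-1$, so $S_0=4m-1$. By the AM–GM inequality,

$$\|f\|_p^p=(2m)^p+m^2\ge(2m)^{1+p/2},$$

with equality at $p=2\log m/\log(2m)$. Since $\|g\|_q=(2m)^{1/q}$, we get $H=(2m)^{3/2}$ and

$$\frac H{S_0}>\sqrt{\frac m2}=\frac{(K-1)^{1/4}}{\sqrt2}.\tag{3}$$

The table gives each Hölder bound divided by the sharp bound.

| $K$ | $p=1$ | $p=2$ | $p=\infty$ | best $p$ |
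|---|---|---|---|---|
| 101 | 3.08 | 2.56 | 10.3 | 2.29 |
| 10,001 | 25.6 | 7.93 | 100 | 7.09 |
| 1,000,001 | 251 | 25.0 | 1000 | 22.4 |

## 5. Conclusions

Under moderate confounding, the optimized Hölder bound can be improved from its own parameters by a factor of order $K^{\lambda(1-\lambda)}$, and by no more. Several questions remain:

1. What is the leading constant when $\epsilon=K^{-\lambda}$ with $\lambda$ fixed?
2. How much more can be gained when confounding is not moderate?
3. Can validation samples, in which $U$ is measured, supply the required two-sided precision at reasonable cost?

## A. Supplementary Material

### A.1 Constructing models

**Lemma 1.** *Let $\nu$ be a strictly positive probability vector. Suppose that $\sum d=0$, $d<(1-\pi)\nu$, $\sum\nu g=0$ and $|g|\le D$. Then there is a model with $P(u|t)=\nu(u)$, $P(u|t)-P(u)=d(u)$ and $E[Y|t,u]-E[Y|t]=g(u)$.*

*Proof.* Given $T\neq t$, draw $U$ independently of $(T,Y)$ from the positive probability vector $\nu-d/(1-\pi)$. Given $T=t$, draw $U$ from $\nu$. Then $P(u)=\nu(u)-d(u)$.

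Write the law of $Y$ given $t$ as $(Q_++Q_-)/2$, where $Q_+$ and $Q_-$ are its upper and lower halves, splitting an atom at the median if necessary. Their means are $E[Y|t]\pm D$. Given $(t,u)$, draw $Y$ from

$$\tfrac12\big(1+g(u)/D\big)Q_++\tfrac12\big(1-g(u)/D\big)Q_-.$$

This law has the required mean. Since $\sum\nu g=0$, the observed law is preserved. ∎

We identify a vector with a step function whose steps have length one. Call a pair $(F,G)$ of nonzero, nonnegative, nonincreasing step functions *admissible* if $G\le D$ and the following holds.

- **Weighted:** the domain is $(0,1]$ and $F<1-\pi$.
- **Counting:** $F$ and $G$ are vectors of the same length, $\|F\|_1<1-\pi$, the entries of $F$ can be given signs so that they sum to zero, and $G$ has $n\ge2$ nonzero entries.

The rearrangements of a moderate model are admissible. In particular, $n\ge2$ because $g$ is nonzero and has mean zero under $P(u|t)$.

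**Lemma 2.** *Every admissible pair is the pair of rearrangements of a model whose bias satisfies the following. In the weighted convention, $\Delta=\int FG$. In the counting convention, $\Delta\ge(1-1/n)\int FG$, and $\Delta=\int FG$ if $G$ has no zero.*

*Proof.* In the weighted convention, partition $(0,1]$ into intervals on which both functions are constant. Split each interval into two levels, each with $\nu$ equal to half its length. Put $(f,g)=(F,G)$ on one and $(f,g)=(-F,-G)$ on the other. Apply Lemma 1 with $d=\nu f$.

In the counting convention, give $F$ signs to obtain $f$ with $\sum f=0$ and $f_1<0$. Put $g_u=-G_u$ where $f_u<0$, and $g_u=G_u$ elsewhere. Then $\sum fg=\int FG$.

If $g$ has no positive entry, then some $v>n$ has $f_v>0$. In that case reset $g_n=0$ and $g_v=G_n$. This lowers $\sum fg$ by at most $F_nG_n\le\frac1n\int FG$. The step is not needed if $G$ has no zero.

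Now $\min g=-G_1$, $\max g>0$, and $g\ge0$ wherever $f>0$. The vector $\nu_1=f_+/(1-\pi)$ has total mass $\kappa<1/2$. Hence

$$c=-\frac{\sum\nu_1g}{1-\kappa}\in(-G_1,0]$$

lies strictly between the extremes of $g$. Choose a strictly positive probability vector $\nu_0$ with $\sum\nu_0g=c$. Apply Lemma 1 with $\nu=\nu_1+(1-\kappa)\nu_0$ and $d=f$. ∎

### A.2 A converse to the optimized Hölder inequality

Consider a model of size at most $K$ with $f,g\ne0$. Multiplying all weights by a constant multiplies $\int FG$ and every product $\|F\|_p\|G\|_q$ by that constant. So in this section we take $\min w=1$. Then $F$ and $G$ are nonincreasing left-continuous step functions on $(0,W]$, with $W\le K$, and both are **constant on $(0,1]$**. In particular,

$$\|F\|_\infty\le\int_0^xF\quad\text{and}\quad\int_0^xF^r\le\Big(\int_0^xF\Big)^r\qquad(x\ge1,\ r\ge1).\tag{4}$$

Let $s=1/p\in[0,1]$ attain $H$. Scale $F$ and $G$ so that $\|F\|_p=\|G\|_q=H=1$. For a density $\alpha$, write $h(\alpha)=-\int\alpha\log\alpha$.

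For $v>0$, the derivative of $v\mapsto\log\|F\|_{1/v}$ is the entropy of the density proportional to $F^{1/v}$. At $v=0$ the right derivative is the logarithm of the length of $\{F=\max F\}$. First-order optimality therefore gives two cases (cf. Bomze, 2018).

- **(I)** $0<s<1$. The densities $\alpha=F^p$ and $\beta=G^q$ have equal entropy, which we denote by $\log k_*$.
- **(II)** $s$ is an endpoint. Exchanging $F$ and $G$ if necessary, $s=1$. Write $\{G=1\}=(0,k_*]$. Then $h(F)\le\log k_*$.

In both cases,

$$\|F\|_r\ge k_*^{1/r-s},\qquad\|G\|_r\ge k_*^{1/r-(1-s)}\qquad(1\le r\le\infty).\tag{5}$$

In case (I), Jensen's inequality gives $\int F^r=\int\alpha\cdot\alpha^{rs-1}\ge k_*^{1-rs}$, and likewise for $G$. In case (II), it gives $\int F^r\ge e^{-(r-1)h(F)}\ge k_*^{1-r}$, and the bound for $G$ is immediate.

The next lemma says that the norms of one of the two functions dominate, at all exponents at once, a fixed fraction of the other function's Hölder extremizer.

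**Lemma 3.** *After possibly exchanging $F$ and $G$, there are a probability density $\beta$, constant on the level sets of $G$, and a union $J$ of such level sets, with the following properties. Both $G$ and $\beta$ are positive on $J$, we have $\int_J\beta\ge1/4$, and $z=\beta/G$ satisfies*

$$z(x)^r\le4\beta(x)\|F\|_r^r\qquad(x\in J,\ 1\le r<\infty).\tag{6}$$

*Proof.* In case (II), take $J=(0,k_*]$ and $\beta=1_J/k_*$. Then (6) follows from (5).

In case (I), let $Z_\alpha=\log(k_*\alpha)$, viewed as a random variable under the density $\alpha$. Define $Z_\beta$ in the same way. Both have mean zero and take finitely many values. Let $c_\alpha$ be the least $c\ge0$ with $P(|Z_\alpha|\le c)\ge1/4$, and define $c_\beta$ likewise.

Exchanging the functions if necessary, assume that $c:=c_\beta\le c_\alpha$. Put $J=\{\beta>0,\ |Z_\beta|\le c\}$, so that $\int_J\beta\ge1/4$.

We have $P(|Z_\alpha|\ge c)\ge3/4$. So either $P(Z_\alpha\ge c)\ge1/4$ or $P(Z_\alpha\le-c)\ge1/2$. In the second case, choose an event of probability exactly $1/2$ on which $Z_\alpha\le-c$, which is possible because the underlying measure has no atoms. On its complement, the conditional mean of $Z_\alpha$ is at least $c$.

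In either case, $Z_\alpha$ has conditional mean at least $c$ on an event of probability at least $1/4$. The same argument applies to $-Z_\alpha$. Jensen's inequality on these events gives

$$Ee^{\theta Z_\alpha}\ge\tfrac14e^{|\theta|c}\ge\tfrac14e^{\theta Z_\beta(x)}\qquad(\theta\in\mathbb R,\ x\in J).$$

Take $\theta=rs-1$ and cancel $k_*^\theta$ to get $\|F\|_r^r\ge\frac14\beta(x)^{rs-1}$. Since $z=\beta^s$, this is (6). ∎

**Lemma 4.** *Let $\lambda$ be as in Theorem 1 and put $\rho=(8K)^{-\lambda(1-\lambda)}$. There are step functions $F'\ge F$ and $G'\ge G$, with jumps only where $F$ or $G$ jumps, such that $\int F'G'\ge\rho H/128$ and*

$$\|F'\|_r^r\le(1+\epsilon/2)\|F\|_r^r,\qquad\|G'\|_r^r\le(1+\epsilon/2)\|G\|_r^r\qquad(1\le r<\infty).$$

*Proof.* Recall that $H=1$. If $R\ge\rho/8$, take $F'=F$ and $G'=G$. So assume $R<\rho/8$.

The statement is symmetric in $F$ and $G$, so we may apply Lemma 3. Put $J'=\{x\in J:F(x)\le\rho z(x)\}$. On $J\setminus J'$ we have $FG>\rho\beta$. Hence

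$$\int_{J'}\beta\ge\frac14-\frac R\rho\ge\frac18.$$

We claim that

$$(\rho z(x))^r\le8\epsilon\,\beta(x)\|F\|_r^r\qquad(x\in J',\ 1\le r<\infty).\tag{7}$$

If $\lambda=0$, then $\epsilon=\rho=1$ and (7) follows from (6). Suppose $\lambda>0$, so that $\rho<1$.

Fix $x\in J'$. All the functions are constant on $(0,1]$, so we may take $x\ge1$. Put $k=1/\beta(x)$ and $\phi=F/z(x)$. Then

$$\int\phi^r\ge\frac k4\quad(r\ge1),\qquad\int_0^x\phi\le Rk,\qquad\phi\le\rho\ \text{ on }(x,W].\tag{8}$$

The first statement is (6). The second follows from $G(x)\int_0^xF\le R$. The third holds because $x\in J'$ and $F$ is nonincreasing.

Letting $r\to\infty$ in (8) and using (4) gives $1\le\|\phi\|_\infty\le Rk<\rho k<k$. So $\rho k=k^\sigma$ for some $\sigma\in(0,1)$. Put $r_0=1/\sigma$. By (4),

$$\int_0^x\phi^{r_0}\le(Rk)^{r_0}<(\rho k/8)^{r_0}\le k/8.$$

Together with (8), this gives

$$\frac k8<\int_x^W\phi^{r_0}\le K\rho^{r_0}.\tag{9}$$

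Substituting $k=\rho^{-1/(1-\sigma)}$ yields $8K>\rho^{-1/(\sigma(1-\sigma))}$. By the definition of $\rho$, this says

$$\sigma(1-\sigma)>\lambda(1-\lambda).$$

It follows that $\lambda<1/2$, so $\epsilon=K^{-\lambda}$, and that $\sigma<1-\lambda$. Therefore

$$\rho^{r_0}\le\rho^{1/(1-\lambda)}=(8K)^{-\lambda}\le\epsilon.$$

Next, $\int\phi^r\ge\rho^{r-r_0}k/8$ for every $r\ge1$. For $r\ge r_0$ this follows from the first part of (8). For $r<r_0$ it follows from (9), because $\phi^r\ge\rho^{r-r_0}\phi^{r_0}$ on $(x,W]$. Thus $\rho^rk\le8\epsilon\int\phi^r$, which is (7).

Finally, put $G'=G$. Put $F'=\max\{F,\rho z/16\}$ on $J'$ and $F'=F$ elsewhere. Integrating (7) over $J'$ gives

$$\|F'\|_r^r\le(1+8\epsilon\,16^{-r})\|F\|_r^r\le(1+\epsilon/2)\|F\|_r^r.$$

Also $\int F'G'\ge\frac\rho{16}\int_{J'}\beta\ge\rho/128$. ∎

### A.3 Proofs of the propositions

*Proof of Proposition 1.* Split $\sum w|fg|$ according to the value of $|f|$.

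- Levels with $|f|\le\tau a$ contribute at most $\tau a\|g\|_1$.
- If $\tau a<|f|\le A/\tau$, then $|f|^\delta-a^\delta\ge|f|^\delta/2$ and $1-(|f|/A)^\delta\ge1/2$. So the sum of $w|f|^p$ over these levels is at most $16V$. By Hölder's inequality, they contribute at most $(16V)^{1/p}\|g\|_q$.
- If $|f|>A/\tau$, then $|f|\le(\tau/A)^{p-1}|f|^p=4A^{1-p}|f|^p$. These levels contribute at most $4A^{1-p}\|f\|_p^p\|g\|_\infty$. ∎

*Proof of Proposition 2.* Hölder's inequality gives $S_\le\le H$. In the normalization of Section A.2, consider

$$F'=k_*^{-s}1_{(0,k_*]},\qquad G'=k_*^{s-1}1_{(0,k_*]}.$$

Here $k_*\le W$, since a density on $(0,W]$ has entropy at most $\log W$. By (5), every norm of $F'$ or $G'$ is at most the corresponding norm of $F$ or $G$. Also $\int F'G'=1=H$.

Undo the normalization. In the weighted convention the pair is admissible, and Lemma 2 gives a model with bias $H$.

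In the counting convention we may assume $k_*\ge2$. Keep only the first $2\lfloor k_*/2\rfloor$ entries. The resulting pair is admissible and has no zeros, so Lemma 2 gives bias at least $(1-2/k_*)H$. ∎

### A.4 Proof of Theorem 1

**Upper bound.** Take a moderate model of size at most $K$. Apply Lemma 4 and undo the normalization. Letting $r\to\infty$ in that lemma shows that $F'$ and $G'$ have the same maxima as $F$ and $G$.

In the weighted convention, the rearrangements of $F'$ and $G'$ are therefore admissible and satisfy (1). By Lemma 2 and the Hardy–Littlewood inequality, $S_\epsilon\ge\rho H/128$.

In the counting convention we must also restore the zero sum. Give each entry of $F'$ the sign of the corresponding entry of $f$, counting zero as positive. Each of the two sign classes has total magnitude between $\|F\|_1/2$ and $(1+\epsilon)\|F\|_1/2$. Scale each class back to $\|F\|_1/2$. The resulting magnitudes $F''$ satisfy

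$$\|F''\|_1=\|F\|_1,\qquad F'/(1+\epsilon)\le F''\le F'.$$

So the rearrangements of $F''$ and $G'$ are admissible and satisfy (1). Lemma 2 and the Hardy–Littlewood inequality give

$$S_\epsilon\ge\tfrac12\int F''G'\ge\rho H/512.$$

Since $\rho\ge1/(2\Gamma)$, we obtain $H/S_\epsilon\le1024\,\Gamma$ in both conventions.

**Lower bound.** Lemma 1 provides moderate models of size 2, and each has $H/S_\epsilon\ge1/4$. So we may assume $\Gamma>4$. Put

$$p=\frac1{1-\lambda},\qquad q=\frac1\lambda,\qquad L=K^{1-\lambda}.$$

In Proposition 1 we then have $\tau=4^{1/\lambda-1}\ge4$. Note that

$$L^p=K,\qquad L=\Gamma^{1/\lambda}>4\tau\ge16,\qquad\epsilon\le K^{-\lambda}=L/K<1/4.$$

Let $A$ be the least integer that is at least $L$ and has the parity of $K-1$. Then $A\le K-1$ and $A^p\le(9/8)^2K\le2K$. Let $k$ be an even integer in $[L/(2\tau),L/\tau]$.

On $K$ levels, let $f$ have one entry $-A$ and $K-1$ entries $\pm1$ that sum to $A$. Let $g$ have $k/2$ entries $1$, another $k/2$ entries $-1$, and zeros elsewhere. Lemma 1, with uniform $\nu$, realizes small multiples of these vectors as a moderate model.

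The ratio $H/S_\epsilon$ is unchanged if we rescale the weights, the functions $f$, or the functions $g$ by a common constant in this model and all its competitors. So in both conventions we may compute with $w=1$ and with the vectors just defined.

For $v\in[0,1]$,

$$\|f\|_{1/v}\|g\|_{1/(1-v)}\ge\max\{L,K^v\}\,k^{1-v}.$$

The right side is smallest at $v=1-\lambda$. Since $(2\tau)^\lambda\le4$ and $L^\lambda=\Gamma$,

$$H\ge Lk^\lambda\ge L\Gamma/4.$$

Now take any model satisfying (1), and apply Proposition 1 to it with $a=1$. Its value of $V$ is

$$V'=\sum_{i,j=0}^2(-1)^{i+j}\binom2i\binom2jA^{-j\delta}\|f'\|_{r_{ij}}^{r_{ij}},\qquad r_{ij}=1+(i+j)\delta\le3.$$

The same expression vanishes for $f$, because $|f|\in\{1,A\}$. Moreover,

$$A^{-j\delta}\|f\|_{r_{ij}}^{r_{ij}}\le K+A^{1+i\delta}\le3K.$$

Passing from $f$ to $f'$ changes each term by a relative amount of at most $(1+\epsilon)^3-1\le4\epsilon$. The products of binomial coefficients sum to 16. Therefore $V'\le192\,\epsilon K\le192L$.

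The three terms of (2) are now at most

$$\tfrac54\tau k\le\tfrac54L,$$

$$\tfrac54(3072L)^{1-\lambda}(L/\tau)^\lambda=\tfrac54\,768^{1-\lambda}L\le960L,$$

$$4L^{1-p}\big(\tfrac54\big)^3\,3K\le24L.$$

Hence $S_\epsilon\le1000L$, and $H/S_\epsilon\ge\Gamma/4000$. ∎

### A.5 Proof of Theorem 2

The functions $r\mapsto v^r$, for distinct $v>0$, are linearly independent on $[1,\infty)$. So the norms of $f$ determine the total weight of each nonzero value of $|f|$, and hence determine $F$. The same holds for $G$. The Hardy–Littlewood inequality now gives $S_0\le R$, and Lemma 2 gives the stated cases of equality.

Applying (3) with the largest even $m$ such that $m^2+1\le K$ gives $\liminf K^{-1/4}\mathcal G(K,0)\ge2^{-1/2}$.

For the converse, suppose that a sequence of moderate models of size at most $K$, with $K\to\infty$, has $S_0/H\le cK^{-1/4}$ for a fixed $c<\sqrt2$. Normalize as in Section A.2, and extend $F$ and $G$ by zero to $(0,K]$. By Lemma 2,

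$$R\le2S_0\le3K^{-1/4}.\tag{10}$$

We show that, along a subsequence, $R\ge(\sqrt2-o(1))K^{-1/4}$ and both supports have length tending to infinity. Lemma 2 then gives $S_0\ge(1-o(1))R$, which is a contradiction.

**Step 1: the optimal exponent is interior.** In case (II), $\int_0^{k_*}F\le R$. So $F\le R/k_*$ beyond $k_*$, where $F$ has mass at least $1-R$. Also $F\le1$ everywhere. For large $K$ it follows that

$$\log k_*\ge h(F)\ge(1-R)\log(k_*/R).$$

Hence $R\log K\ge(1-R)\log(1/R)$, which contradicts (10) for large $K$. We may therefore assume case (I).

**Step 2: the limiting shape.** Draw $\xi$ from $\alpha$ and put $\bar\xi=\max\{\xi,1\}$. Monotonicity gives $\alpha(\xi)\bar\xi\le1$. With Jensen's inequality, this yields

$$0\le h(\alpha)-E\log\bar\xi=E\log\frac1{\alpha(\xi)\bar\xi}\le\log(1+\log K).$$

The same holds for $\beta$.

Pass to a subsequence on which $s\to\sigma\in[0,1]$ and the laws of $\log\bar\xi/\log K$ under $\alpha$ and $\beta$ converge weakly. Call the limits $\mu_F$ and $\mu_G$. They are laws on $[0,1]$, and they have the same mean because $h(\alpha)=h(\beta)$.

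Take $x\in\operatorname{supp}\mu_F$, $y\in\operatorname{supp}\mu_G$ and $\eta>0$. Put $i=\max\{1,K^{x-\eta}\}$ and $j=\max\{1,K^{y-\eta}\}$. For large $K$, the event $K^{x-\eta}<\bar\xi<K^{x+\eta}$ has $\alpha$-probability bounded away from zero. On that event, $\alpha(\xi)\le\alpha(i)$. Arguing in the same way for $\beta$, we find a constant $b>0$ with

$$\alpha(i)\ge bK^{-x-\eta},\qquad\beta(j)\ge bK^{-y-\eta}.$$

Insert these into $R\ge\min\{i,j\}\,\alpha(i)^s\beta(j)^{1-s}$ and compare with (10). Letting $K\to\infty$ and then $\eta\to0$ gives

$$\sigma(x-y)_++(1-\sigma)(y-x)_+\ge\tfrac14.\tag{11}$$

Since the means agree, the convex hulls of the two supports intersect. So one support has a point in the convex hull of the other. By symmetry, assume $x_1\le y\le x_2$, with $x_1,x_2\in\operatorname{supp}\mu_F$ and $y\in\operatorname{supp}\mu_G$. Multiplying the two instances of (11) gives

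$$\sigma(1-\sigma)\cdot(y-x_1)(x_2-y)\ge\tfrac1{16}.$$

Each of the two factors is at most $1/4$. Therefore $\sigma=1/2$, $x_1=0$, $y=1/2$ and $x_2=1$.

Now (11) says that the two supports are at distance at least $1/2$. Together with the equality of means, this forces $\mu_G$ to be the point mass at $1/2$, and $\mu_F$ to put mass $1/2$ at each of $0$ and $1$. In particular, the supports of $F$ and $G$ have length tending to infinity.

**Step 3: the constant.** By Step 2, both $\int_0^{K^{1/4}}\alpha$ and $\int_{K^{2/3}}^K\alpha$ tend to $1/2$. From (4), monotonicity and $s\to1/2$, we get

$$\int_0^{K^{1/4}}F\ge2^{-1/2}-o(1),\qquad F(K^{2/3})\ge(2^{-1/2}-o(1))K^{-s}.$$

The weighted AM–GM inequality gives $1+v\ge s^{-s}(1-s)^{-(1-s)}v^{1-s}$ for $v\ge0$, and the coefficient tends to 2. Since $s(1-s)\le1/4$, it follows that, uniformly for $y\in[K^{1/3},K^{2/3}]$,

$$\int_0^yF\ge(2^{-1/2}-o(1))(1+yK^{-s})\ge(\sqrt2-o(1))K^{-1/4}y^{1/q}.\tag{12}$$

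Write $G=\sum_jb_j1_{(0,y_j]}$ with $b_j>0$. Split this sum as $G_{\rm low}+G_{\rm mid}+G_{\rm high}$, according to whether $y_j$ lies below, in, or above $[K^{1/3},K^{2/3}]$. We have $G_{\rm low}\le G\,1_{(0,K^{1/3}]}$ and $G_{\rm high}\le\min\{G,G(K^{2/3})\}$. By Step 2,

$$\|G_{\rm low}\|_q^q\le\int_0^{K^{1/3}}\beta\to0,\qquad\|G_{\rm high}\|_q^q\le2\int_{K^{2/3}/2}^K\beta\to0.$$

Since $q\to2$ and $\|G\|_q=1$, Minkowski's inequality gives

$$\sum_{\rm mid}b_jy_j^{1/q}\ge\|G_{\rm mid}\|_q\ge1-o(1).$$

Finally, by (12),

$$R\ge\sum_{\rm mid}b_j\int_0^{y_j}F\ge(\sqrt2-o(1))K^{-1/4}.$$

This gives the required contradiction. ∎
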